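\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\st}[2]{\langle #1\,;\,#2\rangle}

\title{A Short Solution of Two-Color Babylon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the known theorem that Babylon,
started with $p$ single chips of one color and $q$ of another,
$1\le p\le q$, is a second-player win exactly when $p+q$ is even and
$p\ge3$. One invariant replaces the move-by-move analysis of the endgame,
and serves for both parities of $p+q$.
\end{abstract}

\section{Introduction}

Babylon, a game published by Bruno Faidutti in 2003 \cite{F}, is played with
$n$ colored chips, each of which starts as a stack by itself. A move puts one
stack on another, and is allowed if the two agree in height or in the color
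of the top chip. Alice and Bob take turns, Alice first, and a player who
cannot move loses.

For two colors the winner is known. Goadrich and Schlatter \cite{GS} proved
that Alice wins when $n$ is odd or one color has at most two chips.
Georgakopoulos and Winkler \cite{GW} then proved, as conjectured in
\cite{GS}, that Bob wins otherwise. Theirs is the only earlier proof we know
of. In it Bob keeps one stack of height greater than one in each color until
single chips become scarce. The endgame is settled by two lemmas that go
through Alice's moves, in seven and eight cases, most of which branch further
according to the heights. Games with three, four or five chips of the
minority color are treated separately.

Our proof does not count single chips. Instead it compares the total heights
of the two colors. This gives a sufficient condition for a win that applies
to stacks of any heights and is maintained by four rules. Small games need no
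separate treatment, and the result for odd $n$ comes out of the same argument.

Several ingredients are taken from \cite{GW}. Lemma~\ref{lem:lone} combines
their two lemmas on a color with only one stack, and is proved again here. We
use their language of even, odd and safe states, and their account of the
easy cases in Section~2. Rule~1 and condition (T2) below extend to all
heights a device that they use for single chips: two opposite captures leave
two stacks of equal height, and so permit a third.

\section{General Observations}

The \emph{color} of a stack is that of its top chip. A state is \emph{even}
or \emph{odd} according to its number of stacks. Each move lowers this number
by one, so one player always moves from odd states and the other from even
states. Call the former \emph{Keeper} (he) and the latter \emph{Spoiler}
(she). Keeper is the first player if $n$ is odd, and the second if $n$ is
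even.

Play stops at one stack, or at two stacks that differ in both color and
height. Hence \emph{Keeper wins if and only if both colors survive to the
end.} A state is \emph{safe} if Keeper can force this.

Suppose that $n$ is even and that the minority color, say red, has at most
two chips. If it has one, Spoiler buries it at once. If it has two, she
stacks them. Keeper can then only stack two blue chips, and she puts the blue
pair on the red pair. Spoiler wins in both cases.

In the other games Keeper has two things to guard against. A color may be
worn down to one stack and buried. Or the colors may end with $n/2$ chips
each, so that the last two stacks can be combined. Equal totals do no harm,
however, as long as Keeper has a move that upsets them.

\section{Notation}

A \emph{join} combines two stacks of the same color. A \emph{cover} puts a
stack on an equally tall stack of the other color, which is said to be
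\emph{covered}. A height is \emph{shared} if it occurs in both colors.

The \emph{weight} of a color is the total height of its stacks. The
\emph{gap} is the absolute difference of the two weights, and is always
written $2h$; thus $h$ is an integer only if $n$ is even. A join leaves the
weights unchanged, and a cover at height $g$ transfers weight $g$ to the
color on top. So a positive gap can be closed only by a cover at height $h$.

When $h>0$ we call the colors, and their stacks, \emph{heavy} and
\emph{light} according to weight, and we write $u$ for the height of the
tallest light stack. We display a state by listing its heights, light before
heavy, with exponents for repetition: $\st{2,1}{3,1^2}$ has $h=1$ and $u=2$.

A \emph{trap} is an odd state $\st{2c}{c^r}$ with $r\ge4$. Keeper must avoid
traps, since in a trap he is forced to build a stack that Spoiler can put on
the light one. As $r$ is even, a trap has an even number of chips.

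\section{Main Results}

\begin{theorem}[\cite{GS,GW}]\label{thm:main}
Let $1\le p\le q$. In Babylon with $p$ chips of one color and $q$ of another,
the second player wins if and only if $p+q$ is even and $p\ge3$.
\end{theorem}

By Section~2, it remains to show that Keeper wins if $n=p+q$ is odd or
$p\ge3$. We first deal with a color that is down to one stack, and with the
ways in which a trap can arise.

\begin{lemma}[\cite{GW}]\label{lem:lone}
Suppose that an odd state is not a trap, that one color consists of a single
stack of height $w\ne n/2$, and that the other color is present and has at
most two stacks of height $w$. Then the state is safe.
\end{lemma}

\begin{proof}
Say the single stack is red, and use induction on the even number of blue
stacks. If there are two, Keeper joins them and wins. Otherwise he makes the
first of these blue joins that is available: two stacks of height $w$; a
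stack of height $w$ with any other; a stack of height $w/2$ with one of a
different height; two stacks whose total is not $w$. One of them is
available, since the blue stacks do not all have height $w/2$.

No blue stack of height $w$ remains. So Spoiler must join two blue stacks,
and she leaves at most one of height $w$. She does not leave a trap: after a
join of the first three kinds some blue stack is taller than $w/2$, and after
one of the last kind only the two stacks just made can have height $w/2$.
\end{proof}

\begin{lemma}\label{lem:trap}
Suppose that a move leads from a state $S$ to the trap $\st{2c}{c^r}$. Then
in $S$ the gap is positive, the two tallest heavy stacks both have height
$c$, and $c\le u\le 2c$. Moreover $h\ge c$, unless $S$ is
\[
E=\st{2c,\,c/2}{c^3,\,c/2},\qquad\text{where } h=c/2 .
\]
\end{lemma}

\begin{proof}
Undoing a join or a cover shows that $S$ is one of
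\[
\st{a,\,2c-a}{c^r},\quad \st{2c}{c^{r-1},a,\,c-a},\quad
\st{c}{c^{r+1}},\quad \st{2c,\,c/2}{c^{r-1},c/2}.
\]
Their gaps are $(r-2)c$, $(r-2)c$, $rc$ and $(r-3)c$, and $r\ge4$.
\end{proof}

In particular, no trap can follow a state in which some heavy stack is taller
than $u$.

We come to the invariant. An odd state is \emph{good} if both colors are
present, it is not a trap, and at least one of the following holds:
\begin{itemize}
\item[(O)] $h=0$ and some height is shared;
\item[(A)] $h>0$ and at most two heavy stacks have height at least $u$;
\item[(B)] $h>0$ and some one or two heavy stacks have total height at
least $2h$.
\end{itemize}
An even state is a \emph{target} if both colors are present, $h>0$, and
\begin{itemize}
\item[(T1)] no move leads to a trap;
\item[(T2)] if $h$ is the only shared height, then some heavy stack has
height exactly $2h$;
\item[(T3)] at least one of the following holds:
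\begin{itemize}
\item[(a)] every heavy stack is shorter than $u$, except possibly one that is
taller than $u$;
\item[(b)] two heavy stacks have height at least $2h$, or one does and is
taller than $u$.
\end{itemize}
\end{itemize}
We shall twice meet a near miss. An \emph{exposed} state is defined like a
target, except that in place of (T3) one heavy stack has height exactly $u$
and the other heavy stacks are shorter. Putting this stack on a light stack
is called the \emph{capture}.

\begin{lemma}\label{lem:spoiler}
Every move from a target leads to a good state. So does every move from an
exposed state, other than the capture.
\end{lemma}

\begin{proof}
Under (a), and for the moves considered in an exposed state, no light stack
of height $u$ is covered. Under (b), every cover leaves untouched some heavy
stack $X$ of height at least $2h$.

Both colors therefore survive. Indeed, a lone heavy stack is too tall to be
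covered. A lone light stack could be covered only under (b); but then $X$ and
the covering stack would make up the whole heavy weight $2h+u$, and our even
state would have three stacks. By (T1), the new state is not a trap.

Suppose that Spoiler puts a light stack on a heavy one, at a height $g\ge h$.
If $g>h$, the new stack is heavy and its height $2g$ exceeds the new gap
$2g-2h$, so (B) holds. If $g=h$, the gap becomes zero. By (T2), either
another height was shared and still is, or the height $2h$ of the new stack
is now shared. So (O) holds.

After any other move the same color is heavy. Under (a) or in an exposed
state, $u$ does not decrease and at most one new heavy stack appears, so (A)
holds. Under (b), a join preserves the gap and leaves a heavy stack of height
at least $2h$. A cover leaves $X$, and either lowers the gap or raises it by
exactly the height of the new heavy stack. In each case (B) holds.
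\end{proof}

\begin{lemma}\label{lem:keeper}
Every good state is safe, and hence so is every target.
\end{lemma}

\begin{proof}
We use induction on the number of stacks. A target is safe once the good
states with fewer stacks are, by Lemma~\ref{lem:spoiler}; if it admits no
move, Keeper has already won. So consider a good state.

Suppose first that some color is a single stack, of height $w$. The other
color has an even number of stacks, and we check that Lemma~\ref{lem:lone}
applies. If $w\ge n/2$, all other stacks are shorter than $w$; thus (O)
fails, so $h>0$ and $w\ne n/2$. If $w<n/2$, then $w=u$. Were there three
heavy stacks of height $u$, (A) would fail. So would (B): there would be a
fourth heavy stack, and removing any two would leave more than $u$ of the
heavy weight $2h+u$.

Now let each color have at least two stacks. Keeper follows the first of
these rules that applies.

\medskip\noindent\textbf{Rule 1.} \emph{If $h=0$, cover at the greatest
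shared height, putting on top a color that owns a tallest stack.}

That color becomes heavy, and the height of the new stack equals the new gap,
which gives (T2). The tallest heavy stack is now taller than every light
stack: either this was so already, or the greatest height was shared and has
just been doubled. This gives (b) and (T1), so we have a target.

\medskip\noindent\textbf{Rule 2.} \emph{If $h$ is not shared, join the two
tallest heavy stacks if their total exceeds $u$, and the two tallest light
stacks otherwise.}

The new stack is taller than every stack of the other color, so $h$ is still
not shared and (T2) holds. The heavy join turns (A) into (a) and (B) into
(b), and (T1) holds because the new stack is taller than $u$. After the light
join, $u$ exceeds the total of the two tallest heavy stacks, which gives (a)
and, by Lemma~\ref{lem:trap}, (T1). Either way we have a target.

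\medskip\noindent\textbf{Rule 3.} \emph{If exactly one light stack has height
$h$, and all heavy stacks are shorter than $u$, join that stack to a light
stack of height $u$.}

Here $h<u$, since $h$ is shared. After the move (a) holds, and $h$ is no
longer shared, so (T2) holds and the state is not $E$. If a trap could
follow, Lemma~\ref{lem:trap} would give $h\ge c$ and $u+h\le 2c$, where $u$
has its old value. This contradicts $h<u$, so we have a target.

\medskip\noindent\textbf{Rule 4.} \emph{Otherwise, join a heavy stack of
height $h$ to a second such stack if there is one, and to the tallest other
heavy stack if not.}

Let $t>h$ be the height of the new stack. Either $t=2h$ or no heavy stack of
height $h$ remains, so (T2) holds. If a trap could follow, we would have
$c\ge t>h$ in Lemma~\ref{lem:trap}, and the new state would be $E$. But then
Rule~3 would have applied. So (T1) holds.

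Let $s$ be the greatest height of the other heavy stacks, or $0$ if there are
none. Note that $u\ge h$, since $h$ was shared. If $s\ge\min(u,2h)$, then
$s\ge h$, and so $t\ge2h$ by the choice of the join. As either $s\ge2h$ or
$t\ge 2h>s\ge u$, we get (b). If $s<\min(u,2h)$ and $t\ne u$, we get (a). In
both cases we have a target.

If $s<\min(u,2h)$ and $t=u$, the state is exposed, and by
Lemma~\ref{lem:spoiler} and induction we need only answer the capture. All
heavy stacks were shorter than $u$ before Keeper's move, yet Rule~3 did not
apply. So there are two light stacks of height $h<u$, and Keeper answers the
capture by joining them. The tallest light stack now has a height $u'$ with
\[
s<2h\le u'<h+u<2u .
\]
One heavy stack has height $2u$ and the rest have height at most $s$, which
gives (a) and (T1). Half the new gap is $h+u$, which exceeds $u'$ and so is
not shared. Thus Keeper has again reached a target.
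\end{proof}

It remains to play the opening.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $n$ be odd, so that $p<q$. Keeper starts by putting a chip of the
minority color on a chip of the other. No trap has $n$ chips, and $h$ is not
an integer, so (T1) and (T2) hold. If the new stack is light, (a) holds. If
it is heavy, the gap is $1$ and (b) holds. The state is a target, and Keeper
wins by Lemma~\ref{lem:keeper}.

Let $n$ be even and $p\ge3$. Spoiler's first move makes a stack of height
$2$. Each color still has at least two stacks, one of them a single chip. The
state is therefore good if $h=0$, by (O); if the new stack is light, by (A);
and if it is heavy and $h=1$, by (B).

In the remaining case $h\ge2$ and the light color consists of at least two
single chips. Keeper puts one of them on a heavy single chip, reaching
\[
\st{2,1^j}{2,1^k},\qquad j\ge1,\quad k\ge j+2 .
\]
Two heights are shared, which gives (T2), and the two tallest heavy stacks
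are unequal, which gives (T1). So the state is exposed, and every move but
the capture leads to a good state. Keeper answers the capture by again
putting a light single chip on a heavy one, reaching
$\st{2,1^{j-1}}{4,1^{k-1}}$. This is a target: (a) holds, a heavy stack is
taller than $u$, and $h\ge2$ is not shared. In every case Keeper wins by
Lemma~\ref{lem:keeper}.
\end{proof}

\end{document}
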